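# Distributional Information Embedding with Finite-State Samplers: The Exact Rate–Memory Trade-off for I.I.D. Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributional information embedding, a watermark message selects a joint law for a text and a key sequence while leaving both marginals unchanged. He, Liu, Wang, Mao and Bu identified the token entropy as the largest embedding rate. Their asymptotic model takes the token–key pairs to be i.i.d. given the message, but with a finite key alphabet that model has rate zero. This paper determines how much memory must be added. Let the tokens and the keys each be i.i.d. on a fixed finite alphabet, with entropies $H_X$ and $H_\zeta$. If the sampler produces $T$ pairs using at most $T^\sigma$ hidden states, the distortion-free capacity is

$$\min\{H_X,\ H_\zeta,\ (2-1/\sigma)_+(H_X+H_\zeta)\}.$$

For equal entropies, the capacity first reaches $H_X$ at $\sigma=2/3$. If the sampler must instead read an external key one symbol at a time, the last term becomes $(2-1/\sigma)_+H_X$. Both formulas have strong converses, which follow from a pointwise bound on hidden Markov probabilities. The same tools give the first-order minimax redundancy and prediction risk of stationary hidden Markov models with $T^\sigma$ states on a fixed alphabet.

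## I. Introduction

A watermark for a large language model (LLM) makes the generated tokens depend on a secret key [2]. A multi-bit watermark uses this dependence to carry a message, such as the identity of a user [3].

He et al. [1] formalized this task as *distributional information embedding*. They identified the token entropy as the best distortion-free rate for an i.i.d. source, using a key of the same entropy. Later work corrected their finite-length construction [4], treated stationary ergodic sources [5], developed a channel-coding formulation [6], and attained the entropy rate with independent user keys [7]. These results do not constrain the memory of the sampler.

Memory matters already in [1]. Section III of that paper assumes that the pairs $(X_t,\zeta_t)$ are i.i.d. given the message. Its construction, however, couples whole typical sequences through a Latin square and does not have this form. The discrepancy cannot be removed for a finite key alphabet. Under the i.i.d. assumption the joint type is a sufficient statistic, so only polynomially many messages can be distinguished, as in a permutation channel [8].

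We ask how far the assumption must be relaxed before the entropy rate becomes achievable. We let the sampler carry one of $S$ hidden states from each token to the next, so that $S=1$ is the model of [1]. A position counter lets the sampler run a block code with $O(T)$ states. In the other direction, the sampler has $O(S^2)$ parameters, and standard counting [9] excludes positive rates when $S=T^\sigma$ with $\sigma<1/2$.

Between these exponents, parameter counting gives no information. Ziv-type inequalities for finite-state sources [10] still apply, but they give up at least $\log S$ nats per parsed phrase and are not tight. The sharpest redundancy bounds we know for hidden Markov models with many states, due to Han, Jiang and Wu [11], concern $T\gtrsim S^2$. We determine the answer throughout the remaining range. Our contributions are as follows.

- **Exact capacity for i.i.d. tokens and keys.** For finite alphabets and every $\sigma>0$, we find the distortion-free capacity with $T^\sigma$ states and prove a strong converse. With the equal-entropy key of [1], the capacity equals the token entropy if and only if $\sigma\ge2/3$. We also solve the case of an external key, including key alphabets of polynomial size.
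- **A pointwise bound for hidden Markov models.** For a fixed alphabet and $1/2\le\sigma<1$, there is one distribution $U$ such that every model $W$ with $T^\sigma$ states satisfies $W(x^T)\le e^{o(T)}U(x^T)^{1/\sigma-1-o(1)}$ on every string.
- **Compression and prediction.** For stationary models with $T^\sigma$ states on a fixed alphabet of size $k$, where $1/2\le\sigma\le1$, the minimax redundancy per symbol and the minimax prediction risk both tend to $(2-1/\sigma)\log k$.

## II. Problem Formulation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $(a)_+=\max\{a,0\}$. The token law $Q_X$ and the key law $P_\zeta$ have finite alphabets $\mathcal X,\mathcal Z$ and positive entropies $H_X,H_\zeta$.

*a) Embedding with a Finite-State Sampler.* We measure memory by the number of states available between consecutive tokens.

**Definition 1 (Finite-State Machine).** An $S$-state machine $W$ with input alphabet $\mathcal I$ and output alphabet $\mathcal O$ consists of an initial law on $[S]$ and a time-invariant kernel $W(o,s'|s,i)$. Its output law is

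$$W(o^T|i^T)=\sum_{s_0,\dots,s_T}W(s_0)\prod_{t=1}^T W(o_t,s_t|s_{t-1},i_t).$$

A machine without input, meaning $|\mathcal I|=1$, is a hidden Markov model (HMM).

Attaching outputs to states instead of transitions changes $S$ by a factor of at most $|\mathcal O|$. This does not affect the exponents below.

**Definition 2 (Finite-State Watermarking).** An $(m,T,S)$ scheme has a machine $W_j$ with at most $S$ states for each message $j\in[m]$, and a decoder $\gamma:\mathcal X^T\times\mathcal Z^T\to\{0,\dots,m\}$. The output $0$ means "unwatermarked." We consider two kinds of sampler.

- A *joint sampler* has no input and emits the pairs $(X_t,\zeta_t)$, so that $\mathbb P_j(x^T,\zeta^T)=W_j(x^T,\zeta^T)$.
- A *keyed sampler* reads an i.i.d. key and emits tokens, so that $\mathbb P_j(x^T,\zeta^T)=P_\zeta^T(\zeta^T)W_j(x^T|\zeta^T)$.

The joint sampler is the one in the system model of [1]. A keyed sampler is a special case, because a joint sampler can draw a fresh key symbol at each step. The kernel may depend on the message in any way, and the decoder is unrestricted.

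**Example 1.** A one-state joint sampler gives the conditionally i.i.d. model of [1]. Remembering the last $h$ tokens, as context hashing does [2], takes $|\mathcal X|^h$ states. Remembering the position multiplies the number of states by $T$.

**Assumption 1 (Exact Marginals).** Under every $\mathbb P_j$, we have $X^T\sim Q_X^T$ and $\zeta^T\sim P_\zeta^T$.

This combines the distortion-free and secrecy requirements of [1].

*b) Detection, Decoding and Capacity.* The $j$-th error and the worst-case false alarm are

$$\beta_j=\mathbb P_j(\gamma\ne j),\qquad \beta_0=\max_{x^T}P_\zeta^T\big(\gamma(x^T,\zeta^T)\ne0\big).$$

A rate $R>0$ is *achievable at exponent* $\sigma$ if, for all large $T$, there are schemes satisfying Assumption 1 with $S\le T^\sigma$, $m\ge e^{TR}$ and $\max_{0\le j\le m}\beta_j\to0$. The capacity is the supremum of these rates, or zero if there are none.

We write $C_{\rm J}(\sigma)$ for the capacity of joint samplers and $C_{\rm K}(\sigma)$ for that of keyed samplers. We write $C_{\rm K}(\sigma,\kappa)$ for the keyed capacity when the designer may also choose, for each $T$, any key law on at most $T^\kappa$ symbols.

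## III. Asymptotic Results with Finite-State Samplers

**Theorem 1 (Rate–Memory Trade-off).** In the finite-alphabet i.i.d. setting of Section II, for all $\sigma>0$ and $\kappa>0$,

$$C_{\rm J}(\sigma)=\min\Big\{H_X,\ H_\zeta,\ \Big(2-\frac1\sigma\Big)_+(H_X+H_\zeta)\Big\},\tag{1}$$

$$C_{\rm K}(\sigma)=\min\Big\{H_X,\ H_\zeta,\ \Big(2-\frac1\sigma\Big)_+H_X\Big\},\tag{2}$$

$$C_{\rm K}(\sigma,\kappa)=\min\Big\{1,\ \Big(2-\frac{1-\kappa}\sigma\Big)_+\Big\}H_X.\tag{3}$$

At any rate above the respective capacity, the average decoding error tends to one, even without a false-alarm constraint.

When $H_\zeta=H_X$, as in [1], the first two formulas take the following values.

| $\sigma$ | $\le1/2$ | $3/5$ | $2/3$ | $4/5$ | $\ge1$ |
|---|---|---|---|---|---|
| $C_{\rm J}/H_X$ | $0$ | $2/3$ | $1$ | $1$ | $1$ |
| $C_{\rm K}/H_X$ | $0$ | $1/3$ | $1/2$ | $3/4$ | $1$ |

With unrestricted memory, generating the key together with the text gives no gain in capacity. With $T^{2/3}$ states, it doubles the capacity.

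### A. Converse Result

We first record what the standard counting argument gives.

**Lemma 2 (Counting Bound).** Let $k=|\mathcal X||\mathcal Z|$. The average probability of correct decoding in an $(m,T,S)$ scheme is at most $S(T+1)^{kS^2}/m$. If each sampler's next state is a function of its current state and the pair $(X_t,\zeta_t)$, this probability is at most $S\,(S(T+1))^{kS}/m$.

The proof is in Appendix A. For $S=1$, the lemma limits the payload to $O(\log T)$ bits. Its second part shows that samplers with such visible state updates have rate zero for every $\sigma<1$. The positive rates in (1) and (2) for $1/2<\sigma<1$ therefore require hidden random transitions. The next theorem limits what those transitions can do.

**Theorem 3 (Pointwise Bound for Finite-State Machines).** Fix a finite output alphabet $\mathcal O$ and constants $\sigma>0$, $\kappa\ge0$ with $\sigma+\kappa<1$. Let $S=O(T^\sigma)$ and $|\mathcal I|=O(T^\kappa)$. For all large $T$, there are a conditional law $U(o^T|i^T)$ and a number $\theta\in(0,1]$ with

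$$\theta\ge\min\Big\{1,\frac{1-\sigma-\kappa}{\sigma}\Big\}-O\Big(\frac{\log\log T}{\log T}\Big)\tag{4}$$

such that, uniformly over all $S$-state machines $W$ and all $(i^T,o^T)$,

$$W(o^T|i^T)\le e^{O(T/\log T)}\,U(o^T|i^T)^{\theta}.\tag{5}$$

Consequently, for every $i^T$ and every nonempty $\mathcal A\subseteq\mathcal O^T$,

$$\sum_{o^T\in\mathcal A}\sup_W W(o^T|i^T)\le e^{O(T/\log T)}|\mathcal A|^{1-\theta}.\tag{6}$$

The proof is in Appendix B. Applying (6) to typical sets gives the converse of Theorem 1, as shown in Appendix C.

To see where the exponent comes from, take $\kappa=0$ and $\sigma>1/2$. A description of $o(T)$ nats can list about $r=T/S$ transitions out of each state. A transition too rare to be listed costs the machine at least $\log r$ nats of likelihood. A universal code can name that transition with about $\log S$ nats. The ratio of these costs is $(1-\sigma)/\sigma$.

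This reasoning is not yet a proof, because exponentially many unlikely paths can combine to make one output likely. We handle this by *sampling* the listed transitions, as in Maurey's empirical method [12]. We then prove a one-step inequality that survives the summation over hidden paths.

### B. Achievability Result

The message will be a collection of lookup tables, read at random addresses. Random selection of message positions is familiar from [3]. The additional idea here is that an address can be longer than the state. In a single transition, the sampler combines its old state with a fresh coin, looks up a value, and keeps only the coin and the value.

Let $\mathcal V$ and $\mathcal Y$ be alphabets of coins and values, of sizes $A\ge1$ and $B\ge2$. A *letter* is an element of $\mathcal V\times\mathcal Y$. A *word* $c=(v,y)\in\mathcal V^n\times\mathcal Y^n$ consists of $n$ letters.

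A message is a tuple of tables $(F_1,\dots,F_D)$. It generates a *frame* of words $(c_0,\dots,c_D)$ as follows. The word $c_0$ is uniform, and for $p\in[D]$,

$$c_p=(v_p,y_p),\qquad y_p=F_p(c_{p-1},v_p,\xi_p).\tag{7}$$

Here $v_p\in\mathcal V^n$ and $\xi_p\in[\Xi]$ are fresh, independent and uniform. The *label* $\xi_p$ is known to the decoder. Labels are needed only for (3), and otherwise $\Xi=1$. We call $(p,c_{p-1},v_p,\xi_p)$ the *address* of the lookup.

We say that a random table is *spread* if, for every $d$, it takes any prescribed values at any $d$ distinct arguments with probability at most $(e/B^n)^d$. A uniformly random function is spread.

**Lemma 4 (Table Code).** Fix $A$, $B$ and $\delta\in(0,1/8]$, and let $D=\lceil1/\delta\rceil$. Let $n,J\to\infty$ with $J=o(\Xi(A^2B)^n)$. Put $G=J(D+1)n$, and suppose that

$$\log m\le G\big(\log B-4\delta\log(AB)-2\big).\tag{8}$$

Given any spread distribution on tables, one can choose $m$ messages with tables in its support, and a decoder, with the following property. Let a message generate $J$ independent frames. With probability $1-o(1)$, uniformly over messages, the decoder recovers the message from the labels and any copy of the frames in which at most $\delta G$ of the $G$ letters are wrong.

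The proof is in Appendix D.

The sampler stores one word, so $S\approx(AB)^n$. Without labels, its addresses remain mostly distinct until $T\approx(A^2B)^n$. The fraction of each letter that carries the message is therefore

$$\frac{\log B}{\log(AB)}\approx2-\frac{\log T}{\log S}=2-\frac1\sigma.$$

A keyed sampler can write letters at $H_X$ nats per step. A joint sampler writes in both sequences, at $H_X+H_\zeta$ nats per step. Appendix E shows how to do so with exact marginals and a vanishing false alarm, which completes the proof of Theorem 1.

**Remark 1 (Payload Below the Threshold).** For fixed alphabets and $0<\sigma\le1/2$, the largest payload with vanishing errors is $\log m=T^{2\sigma+o(1)}$ for both kinds of sampler. Lemma 2 gives the upper bound. For the lower bound, take the positive-rate scheme of Appendix E designed for length $T^{2\sigma-\eta}$ and exponent $\sigma/(2\sigma-\eta)>1/2$, with $\eta>0$ small. Let it run to time $T$. Its marginals remain exact at every length.

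## IV. Consequences for Compression and Prediction

He et al. [1] close by pointing to a duality between embedding and lossless compression. Under a memory constraint, the relevant quantity is the redundancy of *universal* compression.

Let $\mathcal H_S$ be the class of HMMs on $\mathcal X$ with at most $S$ states and a stationary initial law. Define

$$\mathrm{Red}(T,S)=\inf_U\sup_{W\in\mathcal H_S}\mathsf D_{\rm KL}(W_{X^T}\|U),$$

$$\mathrm{Risk}(T,S)=\inf_{\hat P}\sup_{W\in\mathcal H_S}\mathbb E_W\,\mathsf D_{\rm KL}\big(W_{X_{T+1}|X^T}\,\|\,\hat P(\cdot|X^T)\big).$$

**Theorem 5 (HMMs with Many States).** Fix $k=|\mathcal X|\ge2$ and $\sigma>0$. For $S=\lfloor T^\sigma\rfloor$,

$$\lim_{T\to\infty}\frac{\mathrm{Red}(T,S)}T=\lim_{T\to\infty}\mathrm{Risk}(T,S)=\min\Big\{1,\Big(2-\frac1\sigma\Big)_+\Big\}\log k.$$

If instead $S=O(\sqrt T)$, both $\mathrm{Red}(T,S)/T$ and $\mathrm{Risk}(T,S)$ are $O(\log\log T/\log T)$.

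The proof is in Appendix F. Equivalently, after $T=S^\tau$ observations with $1\le\tau\le2$, the minimax prediction risk is $(2-\tau)\log k+o(1)$.

For a fixed alphabet, Han, Jiang and Wu [11] bound the risk by $O\big(\frac{S^2}{T}\log\frac{T}{S^2}\big)$ once $T$ exceeds a constant multiple of $S^2$. Their matching lower bound assumes that $T$ exceeds a sufficiently large power of $S$. Theorem 5 covers subquadratic sample sizes. It also shows that their upper bound is not tight at $T=\Theta(S^2)$, where the risk already tends to zero.

## V. Discussion and Future Works

For i.i.d. tokens and a finite key alphabet of equal entropy, the rate identified in [1] requires replacing the one-state model by a model with state exponent $2/3$. Since $T^\sigma$ states amount to only $\sigma\log_2T$ bits, the result concerns the structure of a watermark more than its hardware cost. It measures how much of a position counter can be replaced by private randomness, by control of the key, or by a larger key alphabet.

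The converse extends to stationary ergodic marginals, with entropy rates in place of entropies, and to KL distortion $o(T)$; see Appendix C. We have proved achievability only for i.i.d. marginals, and our decoder uses exhaustive search. An efficient decoder, and a matching construction for sources with long memory, remain open.

## Appendix

### A. Proof of Lemma 2

It suffices to treat joint samplers. A *path* is a sequence $(s_0,o_1,s_1,\dots,o_T,s_T)$, where $o_t=(x_t,\zeta_t)$. The average probability of correct decoding is at most

$$\frac1m\sum_{o^T}\max_j\mathbb P_j(o^T)\le\frac1m\sum_{\text{paths}}\max_jW_j(\text{path}).$$

Group the paths by their initial state and by the number of occurrences of each transition $(s,o,s')$. Within a group, all paths have the same probability under any given machine. Each group therefore contributes at most one to the last sum. There are at most $S(T+1)^{kS^2}$ groups.

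Under the additional hypothesis, a path of positive probability uses at most one successor for each pair $(s,o)$. Specifying that successor and its count leaves at most $S(S(T+1))^{kS}$ groups. ∎

### B. Proof of Theorem 3

Let $K=|\mathcal I|$ and $N=S|\mathcal O|$. For large $T$, set

$$\epsilon=\frac1{\log T},\qquad L=\lceil\log^2T\rceil,\qquad r=\Big\lfloor\frac{T}{SK\log^4T}\Big\rfloor,$$

$$g=\log\frac N\epsilon,\qquad \nu=\frac2{\epsilon^2}\log\frac g\epsilon,\qquad \lambda=\max\Big\{1,\frac{g}{\log(r/\nu)}\Big\}.$$

We have $g\le\sigma\log T+O(\log\log T)$ and $\log(r/\nu)\ge(1-\sigma-\kappa)\log T-O(\log\log T)$. Hence $r>\nu$ and $\lambda=O(1)$, and $\theta=1/\lambda$ satisfies (4).

*a) A one-step inequality.* Let $a$ be a distribution on $N$ points, and write $a(f)$ for the mean of a function $f$ under $a$. Let $\hat a$ be the empirical distribution of $r$ independent samples from $a$, and put

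$$\tilde a=(1-\epsilon)\hat a+\epsilon/N.\tag{9}$$

We claim that every $f\ge0$ with $a(f)>0$ satisfies

$$\mathbb E\log\tilde a(f^\lambda)\ge\lambda\log a(f)-5\lambda\epsilon.\tag{10}$$

Rescaling $f$ changes both sides equally, so assume $\max f=1$ and let $\mu=a(f)\le1$. The uniform part of (9) ensures that $\tilde a(f^\lambda)\ge\epsilon/N=e^{-g}$ for every sample.

If $\mu\le\nu/r$, the definition of $\lambda$ gives $\mu^\lambda\le e^{-g}$, and (10) follows.

If $\mu>\nu/r$, the multiplicative Chernoff bound for variables in $[0,1]$ gives

$$\Pr\big(\hat a(f)<(1-\epsilon)\mu\big)\le e^{-\epsilon^2r\mu/2}\le\epsilon/g.$$

On this event, we still have $\tilde a(f^\lambda)\ge e^{-g}\mu^\lambda$. Off this event, convexity of $z\mapsto z^\lambda$ gives

$$\tilde a(f^\lambda)\ge(1-\epsilon)\hat a(f)^\lambda\ge(1-\epsilon)^{1+\lambda}\mu^\lambda.$$

The left side of (10) is thus at least $\lambda\log\mu+(1+\lambda)\log(1-\epsilon)-\epsilon$. Since $\log(1-\epsilon)\ge-2\epsilon$ and $\lambda\ge1$, this proves (10).

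*b) The law $U$.* A *sketch* specifies a list of $r$ elements of $\mathcal O\times[S]$ for every $(l,s,i)\in[L]\times[S]\times\mathcal I$. There are $N^{rLSK}$ sketches. Through (9), each list defines a distribution $\tilde W_l(\cdot,\cdot|s,i)$.

A sketch defines an output law $\tilde W(o^T|i^T)$ as follows. Divide time into $\lceil T/L\rceil$ consecutive blocks of length at most $L$. Start each block in a fresh uniform state, and use the kernel $\tilde W_l$ at its $l$-th step.

Let $U$ be the average of these output laws over all sketches. It does not depend on any particular machine.

*c) One block.* Fix a machine $W$ and strings $(i^T,o^T)$ with $W(o^T|i^T)>0$. Draw a random sketch by sampling all entries independently, with list $(l,s,i)$ drawn from $W(\cdot,\cdot|s,i)$.

Consider a block of length $\ell$, and number its symbols $1,\dots,\ell$. Let $V_l(s)$ be the probability that $W$, started in state $s$, emits $o_{l+1},\dots,o_\ell$ on the corresponding inputs. Define $\tilde V_l(s)>0$ in the same way from the kernels $\tilde W_{l+1},\dots,\tilde W_\ell$. We show by backward induction that, for all $s$,

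$$\mathbb E\log\tilde V_l(s)\ge\lambda\log V_l(s)-5\lambda\epsilon(\ell-l).\tag{11}$$

Both sides vanish at $l=\ell$. For the inductive step, assume $V_{l-1}(s)>0$, since otherwise there is nothing to prove. We have

$$\tilde V_{l-1}(s)=\sum_{s'}\tilde W_l(o_l,s'|s,i_l)\,\tilde V_l(s').$$

The vector $\tilde V_l$ is independent of $\tilde W_l$. For positive weights $b_{s'}$, the function $z\mapsto\log\sum_{s'}b_{s'}e^{z_{s'}}$ is convex and increasing in each coordinate. Apply Jensen's inequality conditionally on $\tilde W_l$, with $z_{s'}=\log\tilde V_l(s')$, and then use (11). This gives

$$\mathbb E\log\tilde V_{l-1}(s)\ge\mathbb E\log\sum_{s'}\tilde W_l(o_l,s'|s,i_l)V_l(s')^\lambda-5\lambda\epsilon(\ell-l).$$

Now apply (10) with $a=W(\cdot,\cdot|s,i_l)$ and $f(o,s')=\mathbf 1\{o=o_l\}V_l(s')$. Since $a(f)=V_{l-1}(s)$, we obtain (11) for $l-1$.

*d) All blocks.* Write $V^{(b)}_0$ and $\tilde V^{(b)}_0$ for the functions belonging to block $b$, and let $s_b$ maximize $V_0^{(b)}$. Then

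$$W(o^T|i^T)\le\prod_bV_0^{(b)}(s_b),\qquad \tilde W(o^T|i^T)\ge\prod_b\frac{\tilde V_0^{(b)}(s_b)}{S}.$$

The blocks share a sketch, but linearity of expectation and (11) still give

$$\mathbb E\log\tilde W(o^T|i^T)\ge\lambda\log W(o^T|i^T)-5\lambda\epsilon T-\lceil T/L\rceil\log S.$$

Some sketch attains at least this expectation, and its weight in $U$ is $N^{-rLSK}$. Therefore

$$\log U(o^T|i^T)\ge\lambda\log W(o^T|i^T)-5\lambda\epsilon T-\lceil T/L\rceil\log S-rLSK\log N.$$

Each of the last three terms is $O(T/\log T)$. Dividing by $\lambda$ proves (5). Finally, concavity of $z\mapsto z^\theta$ gives $\sum_{o^T\in\mathcal A}U(o^T|i^T)^\theta\le|\mathcal A|^{1-\theta}$, which proves (6). ∎

### C. Proof of Theorem 1: Converse

Fix $\eta>0$ and let $\mathcal A_X=\{x^T:Q_X^T(x^T)\ge e^{-T(H_X+\eta)}\}$. This set has at most $e^{T(H_X+\eta)}$ elements, and its complement has exponentially small probability. For a fixed key law, define $\mathcal A_\zeta$ in the same way.

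Let $\mathcal A$ be either $\mathcal A_X\times\mathcal A_\zeta$ or $\mathcal A_X\times\mathcal Z^T$. By Assumption 1, $\mathbb P_j(\mathcal A^{\rm c})=o(1)$ uniformly in $j$. The average probability of correct decoding is thus at most

$$o(1)+\frac{\Sigma(\mathcal A)}m,\qquad\text{where }\ \Sigma(\mathcal A)=\sum_{(x^T,\zeta^T)\in\mathcal A}\max_j\mathbb P_j(x^T,\zeta^T).\tag{12}$$

A joint probability is at most either of its marginals. Hence

$$\Sigma(\mathcal A_X\times\mathcal Z^T)\le|\mathcal A_X|,\qquad \Sigma(\mathcal A_X\times\mathcal A_\zeta)\le|\mathcal A_\zeta|.$$

These give the bounds $H_X$ and $H_\zeta$. Put $\kappa=0$ when the key law is fixed. If $\sigma+\kappa\ge1$, no further bound is needed.

Otherwise Theorem 3 applies, with $1-\theta\le(2-(1-\kappa)/\sigma)_++o(1)$. For joint samplers, (6) with output alphabet $\mathcal X\times\mathcal Z$ gives

$$\Sigma(\mathcal A_X\times\mathcal A_\zeta)\le e^{o(T)}\big(|\mathcal A_X||\mathcal A_\zeta|\big)^{1-\theta}.$$

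For keyed samplers, apply (6) to each input $\zeta^T$ and average over the key:

$$\Sigma(\mathcal A_X\times\mathcal Z^T)\le e^{o(T)}|\mathcal A_X|^{1-\theta}.$$

If $R$ exceeds the right side of (1), (2) or (3), respectively, then for small enough $\eta$ one of these estimates makes (12) tend to zero. ∎

The proof uses only that the marginals do not depend on the message and that sets of the stated sizes have probability tending to one. Such sets exist for stationary ergodic marginals by the Shannon–McMillan theorem.

The proof also covers a common text marginal $P_{X^T}$ with $d=\mathsf D_{\rm KL}(P_{X^T}\|Q_X^T)=o(T)$. Indeed, data processing gives $P_{X^T}(\mathcal A_X^{\rm c})\le(d+\log2)/\log(1/Q_X^T(\mathcal A_X^{\rm c}))=o(1)$.

### D. Proof of Lemma 4

Draw all tables of $2m$ messages independently from the spread distribution. Given the labels, call a sequence of $J$ frames *rich* if it has at least $(1-\delta)JD$ distinct addresses. Say that it *fits* a message if all relations (7) hold for that message's tables.

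The decoder considers the rich sequences within Hamming distance $\delta G$ of the received one. If exactly one message is fitted by such a sequence, the decoder returns it. Otherwise it returns $0$. It is correct on every admissible copy unless one of the following events occurs.

*a) The true sequence is not rich.* Consider two different frames, and let $\pi_p$ be the probability that their $p$-th words agree. Then $\pi_0=(AB)^{-n}$.

Suppose that their $(p-1)$-th words differ. Agreement at step $p$ then requires equal coins, which has probability $A^{-n}$. It also requires $F_p$ to take equal values at two distinct arguments. The table $F_p$ is independent of these arguments, so this has probability at most $B^n(e/B^n)^2$. Thus

$$\pi_p\le\pi_{p-1}+e^2(AB)^{-n},$$

and $\pi_p=O((AB)^{-n})$ for all $p\le D$.

The two frames share their $p$-th address with probability $\pi_{p-1}/(\Xi A^n)$. The expected number of pairs of lookups with equal addresses is therefore

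$$O\Big(\frac{J^2}{\Xi(A^2B)^n}\Big)=o(J).$$

A sequence that is not rich has more than $\delta JD$ such pairs. By Markov's inequality, this has probability $o(1)$.

*b) A rich sequence within distance $2\delta G$ of the true one fits another message.* There are at most $2^G(AB)^{2\delta G}$ sequences within this distance. The tables of any other message are independent of the true sequence and the labels.

We have $JD\le G$ and $JDn\ge(1-\delta)G$. A given rich sequence therefore fits a given other message with probability at most

$$e^{JD}B^{-(1-\delta)JDn}\le e^GB^{-(1-2\delta)G}.$$

By (8) and the union bound, event (b) has probability at most

$$2m\exp\big(G[\log(2e)+4\delta\log(AB)-\log B]\big)\le2e^{-(1-\log2)G}=o(1).$$

Fix tables for which the failure probability, averaged over the $2m$ messages, is $o(1)$. Keeping the best $m$ messages makes the bound uniform. ∎

### E. Proof of Theorem 1: Achievability

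*a) Carrying a uniform symbol.* We use the following standard fact about intrinsic randomness [13]. Let $P$ be a law on a finite alphabet, and let $h<\mathsf H(P)$. If $E$ is uniform on a set of at most $e^{wh}$ elements, it can be coupled with $Y^w\sim P^w$ so that a function of $Y^w$ recovers $E$ with error tending to zero as $w\to\infty$.

To verify this, generate both variables from one uniform point of $[0,1)$, using two partitions into intervals. The string determines $E$ unless its interval contains one of the boundaries for $E$ in its interior. For $h<h'<\mathsf H(P)$, this has probability at most

$$\Pr\big(P^w(Y^w)>e^{-wh'}\big)+e^{w(h-h')}\to0.$$

We say that $Y^w$ *carries* $E$. Either variable can be sampled from its conditional law given the other.

*b) Parameters.* For (1) and (2), put $\kappa=0$ and $\Xi=1$.

For (3), let each key symbol consist of two independent uniform parts. The first lies in $\mathcal X$ and plays the role of the key below, so that $H_\zeta=\log|\mathcal X|\ge H_X$. The second lies in $[\Xi]$, where $\Xi=\lfloor T^\kappa/|\mathcal X|\rfloor$, and supplies the labels.

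Let $0<R<R'$, with $R'$ below the claimed capacity. Choose $h_X\in(R',H_X)$ and $h_\zeta\in(R',H_\zeta)$ such that

$$R'<\Big(2-\frac{1-\kappa}\sigma\Big)h_*,$$

where $h_*=h_X+h_\zeta$ for joint samplers and $h_*=h_X$ for keyed samplers. Fix $\delta\in(0,1/8]$ with $R'-4\delta h_*>R$. For a large constant $w$, put

$$B=\lfloor e^{wR'}\rfloor,\qquad A_1=\lfloor e^{w(h_X-R')}\rfloor,\qquad A_2=\lfloor e^{w(h_\zeta-R')}\rfloor,\qquad \mathcal Y=\mathbb Z_B.$$

Time is divided into *slots* of $w$ steps, and each letter occupies one slot. We take $w$ large enough that $B\ge8$ and every carried symbol below is recovered with error at most $\delta/3$.

*c) The joint sampler.* Let $\mathcal V=[A_1]\times[A_2]\times\mathbb Z_B$. To write the letter $((a,b,u),y)$, draw a token string carrying $(a,y)$ and, independently, a key string carrying $(b,u)$.

Choose each table as follows. For every previous word and every $(a^n,b^n)$, the map $u^n\mapsto y^n$ is an independent uniform permutation of $\mathbb Z_B^n$. This distribution is spread. Indeed, a uniform permutation of $q$ points takes prescribed values at $d$ distinct points with probability at most

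$$\frac{(q-d)!}{q!}\le(q!)^{-d/q}\le(e/q)^d.$$

Now fix any such tables. Given all earlier words, $(b^n,u^n)$ is uniform. So is $(a^n,y^n)$, because a permutation preserves the uniform law. Both statements also hold for the uniform first word of a frame. The symbols carried by the tokens are therefore i.i.d. uniform, and so are those carried by the keys. Assumption 1 holds exactly for every message.

*d) The keyed sampler.* Let $\mathcal V=[A_1]$, and use uniformly random functions as tables. The first slot contains unwatermarked tokens.

At the start of each later slot, sample a pad $u\in\mathbb Z_B$ carried by the key string of the preceding slot. To write the letter $(a,y)$, draw a token string carrying $(a,y+u)$. For (3), the label of a word is read from the key at the step when the word is drawn.

The pads are i.i.d. uniform and independent of the words, and the coins $a$ are i.i.d. uniform. The symbols $(a,y+u)$ are therefore i.i.d. uniform for every fixed message. Again Assumption 1 holds exactly.

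*e) False alarm.* Append a check slot to each frame. Its tokens carry $(a,u)$, where $a$ is fresh and uniform. For a keyed sampler, $u$ is the pad. For a joint sampler, the keys in this slot carry a fresh uniform pair $(b,u)$. The marginals remain exact.

Let $J=\Theta(T/n)$ be the number of complete frames, with $n=\Theta(\log T)$ chosen in part (f). The decoder returns $0$ unless the estimates of $u$ from the tokens and from the key agree in at least half of the $J$ checks.

For any fixed text and an independent key, the checks are independent. Each passes with probability at most $1/B+\delta/3\le1/4$. Hoeffding's inequality gives $\beta_0\le e^{-J/8}\to0$.

*f) Number of states.* In both constructions, $\log(AB)/w\to h_*$ and $\log B/w\to R'$ as $w\to\infty$. For large enough $w$, there is thus $\sigma'\in(0,\sigma)$ with

$$\sigma'\Big(2-\frac{\log B}{\log(AB)}\Big)>1-\kappa.$$

Take $n=\lfloor\sigma'\log T/\log(AB)\rfloor$. Then $J\le T=o(\Xi(A^2B)^n)$, as Lemma 4 requires.

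The sampler stores the current word, its position within the frame, and slot buffers of constant size. At a word boundary, a single transition draws the coin, evaluates (7), and overwrites the old word. Frames are not counted, and the sampler repeats the same procedure indefinitely. Hence, for large $T$,

$$S=O\big(n(AB)^n\big)=O(T^{\sigma'}\log T)\le T^\sigma.$$

*g) Error and rate.* Under any message, the recovery errors of the token slots are i.i.d., each with probability at most $\delta/3$. The same holds for the key slots. A letter or check is correct whenever its token slot and its key slot are both recovered.

By the law of large numbers, with probability $1-o(1)$ at least half of the checks pass and at most $\delta G$ letters are wrong. This holds uniformly over messages, so Lemma 4 gives $\max_{j\in[m]}\beta_j\to0$.

Finally, $G=(1-o(1))T/w$, so (8) permits every rate below

$$\frac{\log B-4\delta\log(AB)-2}{w}.$$

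As $w\to\infty$, this tends to $R'-4\delta h_*>R$. A sufficiently large fixed $w$ therefore achieves $R$. ∎

### F. Proof of Theorem 5

*a) Upper bound on redundancy.* The normalized maximum-likelihood distribution [14] gives

$$\mathrm{Red}(T,S)\le\log\sum_{x^T}\sup_WW(x^T).$$

This is always at most $T\log k$. For $\sigma<1$, (6) with $\mathcal A=\mathcal X^T$ bounds it by

$$T\Big(2-\frac1\sigma\Big)_+\log k+O\Big(\frac{T\log\log T}{\log T}\Big).$$

Taking $\sigma=1/2$ also covers $S=O(\sqrt T)$.

*b) Lower bound on redundancy.* Assume $\sigma>1/2$, and fix $0<\rho<\min\{1,2-1/\sigma\}$. Use Lemma 4 with uniformly random functions as tables, $\Xi=1$, $\mathcal Y=\mathcal X^{\lfloor\rho w\rfloor}$ and $\mathcal V=\mathcal X^{w-\lfloor\rho w\rfloor}$. Emit each letter directly as $w$ symbols.

Since $\log B/\log(AB)\le\rho<2-1/\sigma$, we can choose $n$ as in Appendix E(f). The resulting HMMs have at most $T^\sigma$ states.

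Given the message, the frames are i.i.d. Starting at a uniform position $\Phi$ within a frame, with the state law for that position, therefore makes each HMM stationary. There are $O(\log T)$ possible positions, and a uniform message $M$ is decodable from $(X^T,\Phi)$ with vanishing error. By Fano's inequality,

$$\mathrm{Red}(T,S)\ge\mathsf I(M;X^T)\ge\mathsf I(M;X^T,\Phi)-\mathsf H(\Phi)\ge(1-o(1))\log m-O(\log\log T).$$

By (8), taking $\delta$ small and $w$ large makes $\log m/T$ arbitrarily close to $\rho\log k$. Letting $\rho$ increase to its upper limit proves the redundancy formula.

*c) Prediction.* We follow the reduction between prediction and compression in [11], and include the argument for completeness.

Let $W\in\mathcal H_S$ have entropy rate $h$, and extend it to a two-sided stationary process. The state $s_0$ separates the past from the future, so

$$\mathsf H(X^T|s_0)=\mathsf H(X^T|s_0,X_{-\infty}^0)\le\mathsf H(X^T|X_{-\infty}^0)=Th.$$

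Together with stationarity, this gives

$$h\le\mathsf H(X_{T+1}|X^T)\le\frac{\mathsf H(X^T)}T\le h+\frac{\log S}T.\tag{13}$$

Given a law $U$ on $\mathcal X^T$, let $U_t$ be its conditional law for the $t$-th symbol given the earlier ones. Predict $X_{T+1}$ by the average, over $t\in[T]$, of $U_t$ applied to the last $t-1$ observations. By convexity and stationarity, the expected log loss is at most $\frac1T\mathbb E[-\log U(X^T)]$. With (13), this yields

$$\mathrm{Risk}(T,S)\le\frac{\mathrm{Red}(T,S)+\log S}{T},$$

which proves both upper bounds on the risk.

Conversely, let $T'=\lfloor T^{1+\eta}\rfloor$ with $\eta>0$. Code the first $T$ symbols uniformly, and code each later symbol by applying a predictor to the preceding $T$ symbols. Using (13) and $\mathsf H(X^{T'})\ge T'h$, we obtain

$$\mathrm{Red}(T',S)\le T\log k+T'\Big(\mathrm{Risk}(T,S)+\frac{\log S}T\Big).$$

Divide by $T'$ and apply the redundancy formula at exponent $\sigma/(1+\eta)$. Letting $\eta\to0$ gives the matching lower bound on the risk. ∎
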